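# Randomize and Scroll: The Worst-Case Effort of Reporting Interfaces with Hard Filters in Revenue-Driven Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

A user facing a revenue-driven recommender can try several reports before buying. How many she needs depends on what the interface lets her say. We determine this effort, up to polynomial factors, in the worst case over hidden catalogs of at most $N$ items with $d$ binary features. The result covers every interface of polynomial description complexity that allows hard filters on arbitrary sets of features, and every platform whose scores are known up to product-by-product bounds. The effort is the value of a linear program. It is attained by drawing reports at random and scrolling through their results, and it remains necessary when all but one catalog item are public.

We solve the program in two settings. For additive scores, a known bias within the reporting range, and $\log d\ll\log N\ll d$, we find the minimax loss under finite rating scales, with its leading constant. On the constant-revenue benchmark of Alimohammadi, Galgana, and Golrezaei, $T\le N^{1-\Omega(1)}$ adaptive ternary reports lose $(1+o(1))\sqrt{d/12}\,(\sqrt{\log N}-\sqrt{\log T})$, whereas one expressive report loses nothing. Against an arbitrary ranking, filters whose clauses list $k$ alternatives find an item with at most $c$ times the least mismatch in $N^{1/c^k}\mathrm{poly}(d)$ reports. This exponent is optimal for fixed $c$ and $k$.

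## 1 Introduction

A recommendation interface is a language. A search form accepts required features and perhaps a like or a dislike. A language model can also accept strengths of preference and conditions such as "either a large screen or a light case." When the platform ranks partly by revenue, the worth of such a language depends on how quickly a careful user can use it to reach a good product.

Alimohammadi, Galgana, and Golrezaei [1] made this question precise by counting reports. They gave a sufficient condition under which polynomially many expressive reports suffice, and instances on which exponentially many reports are needed. Each bound is built for one interface. Their ternary lower bounds also restrict the user, who must send a single report, keep her reports sparse, or fix them in advance. It therefore remained possible that an unrestricted adaptive agent could recover through interaction everything that a ternary interface discards.

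We ask: *given an interface, a model of the platform, and a catalog size, how many reports does the best adaptive user need, and what should she send?*

We give a general answer and evaluate it in two cases. First, for interfaces with unrestricted feature filters and platforms with known score bounds, one linear program determines worst-case effort up to factors polynomial in $d$ and the description complexity of the interface (Theorem 1). A single strategy is near-optimal throughout: sample a report, scroll through its results down to a cutoff, and repeat. Second, for additive scores with an offsettable bias and $\log d\ll\log N\ll d$, we obtain the exact asymptotic tradeoff among loss, effort, and the coarseness of the rating scale (Theorem 3). It shows that unrestricted adaptive ternary reporting can need exponential effort even when revenue is constant. Third, we find the effort exponent for filters with alternatives against a platform that may rank in any way (Theorem 5). Each additional alternative divides the exponent by the approximation factor.

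## 2 Model

**User and catalog.** The platform holds a nonempty catalog $\mathcal X\subseteq\{0,1\}^d$ with $|\mathcal X|\le N$, where $d\ge2$ and $2\le N\le2^d$. The catalog is fixed before the interaction and hidden from the user. She has a value function $v$, usually the match $\langle s,x\rangle$. An item is *$\Delta$-optimal* if its value is at least $\max_{\mathcal X}v-\Delta$. A plan submits reports adaptively and may randomize. Its loss is $\max_{\mathcal X}v$ minus the best value it sees.

**Interfaces.** A report $(F,\hat s)$ consists of a hard filter $F\in\mathcal F$ and a soft message $\hat s\in\mathcal A$. Filters are subsets of $\{0,1\}^d$. We assume that $\mathcal F$ contains the whole cube and is closed under adding a requirement $x_i=0$ or $x_i=1$. The smallest such family consists of the *conjunctive* filters used in [1]. The message set $\mathcal A$ is arbitrary.

**Platform response.** The user knows bounds $\underline\sigma(\hat s,x)\le\overline\sigma(\hat s,x)$ on each product's score. The platform returns a highest-scoring item of $\mathcal X\cap F$, or of $\mathcal X$ if that intersection is empty. In our upper bounds it may choose scores within the bounds and break ties adversarially in every round. In our lower bounds it uses one public scoring rule and breaks ties uniformly.

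The multinomial logit (MNL) platform of [1] is the case
$$
\underline\sigma,\ \overline\sigma=\log\bigl(p_0+\langle p,x\rangle\mp\bar\delta\bigr)+\ell(\langle\hat s,x\rangle),\qquad \ell(m)=-\log(1+e^{m_0-m}). \tag{1}
$$
An arbitrary ranking is the case $\underline\sigma\equiv0$, $\overline\sigma\equiv1$.

**Tests and the effort index.** A *test* $E=(F,\hat s,t)$ is a report together with a cutoff $t\in\mathbb R$, which the user keeps to herself. The products that surely clear the cutoff, and those that may clear it, are
$$
\underline E=\{x\in F:\underline\sigma(\hat s,x)\ge t\},\qquad \overline E=\{x\in F:\overline\sigma(\hat s,x)\ge t\}.
$$
The *description complexity* $L$ is the logarithm of the number of distinct sets $\overline E$, or $1$ if that is larger. It is $O(d)$ for the ternary interface of [1] and $O(d^2)$ for the expressive one (Appendix B).

Fix $\Delta\ge0$. At level $\theta$, the *good* products are $G_\theta=\{v\ge\theta\}$ and the *bad* products are $B_\theta=\{v<\theta-\Delta\}$. For a distribution $P$ over tests, put
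$$
\mathrm{hit}(P)=\min_{x\in G_\theta}P(x\in\underline E),\qquad \mathrm{leak}(P)=\max_{y\in B_\theta}P(y\in\overline E),
$$
with leak zero if $B_\theta$ is empty. The *effort index* is
$$
H=\max_{\theta:\,G_\theta\ne\emptyset}H_\theta,\qquad H_\theta=\min_P\frac{1+N\,\mathrm{leak}(P)}{\mathrm{hit}(P)}. \tag{2}
$$
Each $H_\theta$ is the value of a linear program. Its definition involves neither a catalog nor any interaction.

## 3 The effort an interface demands

### 3.1 Random reports and scrolling are near-optimal

The platform shows one item per report, but filters let the user scroll. After seeing a bad item, she splits the remaining products into at most $d$ subcubes and asks about each.

> **Algorithm 1: Randomize and scroll**
>
> **Input:** the interface, the score bounds, $v$, $N$, $\Delta$, and a failure probability $\eta\in(0,1)$.
>
> 1. List the values $\theta_1<\dots<\theta_K$ of $v$. Submit any report, and set $\mathrm{lo}=1$, $\mathrm{hi}=K+1$.
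> 2. While $\mathrm{hi}-\mathrm{lo}>1$, let $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and run $\lceil\log_2(d/\eta)\rceil$ trials at level $\theta_j$. If one succeeds, set $\mathrm{lo}=j$. Otherwise set $\mathrm{hi}=j$.
> 3. Return the best item seen.
>
> **Trial at level $\theta$.** Take $P$ attaining $H_\theta$. Draw $\lceil2/\mathrm{hit}(P)\rceil$ independent tests and scroll through each, using at most $12dH$ reports in total. The trial stops and succeeds when it sees an item outside $B_\theta$.
>
> **Scrolling through $E=(F,\hat s,t)$.** Keep a list of subcubes, initially the whole cube. While the list is nonempty, remove a subcube $C$, submit $(F\cap C,\hat s)$, and observe $y$. If $y\in\overline E\cap C$, add at most $d$ subcubes partitioning $C\setminus\{y\}$ to the list.

**Theorem 1.** *Fix any interface, score bounds, value function, $N$, and $\Delta$ as in Section 2.*

*(a) On every catalog of at most $N$ items, Algorithm 1 finds a $\Delta$-optimal item with probability at least $1-\eta$, using at most*
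$$
1+12d^2H\lceil\log_2(d/\eta)\rceil
$$
*reports.*

*(b) There are a set $D$ of fewer than $N$ products, a distribution $\pi$, and a scoring rule within the bounds with the following property. On the catalog $D\cup\{x^*\}$ with $x^*\sim\pi$, every adaptive randomized plan with $T$ reports finds a $\Delta$-optimal item with probability at most*
$$
3(d+2)L\,T/H.
$$
*This holds even if the user knows $D$, $\pi$, and the scoring rule.*

The two parts concern the same $N$ and the same $\Delta$, including $\Delta=0$. For constant success probability they differ by a factor $O(d^3L\log d)$. The program (2) can be exponentially large, but symmetry reduces it.

**Proposition 2.** *Consider the ternary interface and MNL platform of [1], with $v$ the match or the MNL utility. Suppose the triples $(s_i,p_i,S_i)$ take a bounded number of distinct values, and exact comparisons of scores and values have unit cost. Then $H$ is computable in time $\mathrm{poly}(d)$, and Algorithm 1 can be run in expected time $\mathrm{poly}(d)$ per report.*

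### 3.2 Effort is a poor substitute for expressiveness

Let filters be conjunctive and let $v$ be the match. Let $\mathcal A=A^d$, where the *rating scale* $A\subseteq[-1,1]$ contains $\pm1$ and is either finite or the whole interval. Scores are additive:
$$
\underline\sigma=\langle b+\hat s,x\rangle,\qquad\overline\sigma=\underline\sigma+\Gamma. \tag{3}
$$
Here $b$ is a known revenue bias, and $\Gamma$ bounds a hidden item-specific bonus. The choice $b=0$, $\Gamma=0$ gives the same ranking as the MNL platform with constant revenue.

Let $d\to\infty$. We assume that the pairs $(s_i,b_i)$ lie in the support of a fixed random pair $(\mathsf s,\mathsf b)$, and that their empirical law converges to its law. We also assume that $|\mathsf s|\le1$, that $\mathbb E\,\mathsf s^2>0$, and that $\mathsf b$ takes finitely many values in $(-1,1)$.

For $r\in[-1,1]$, let $r^-\le r\le r^+$ be the nearest points of $A$ on each side. Put $\phi_A(r)=(r-r^-)(r^+-r)$, which is the variance of unbiased rounding to $A$. Define
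$$
I=\{\alpha>0:|\alpha\mathsf s-\mathsf b|\le1\text{ a.s.}\},\qquad V(\alpha)=\mathbb E\,\phi_A(\alpha\mathsf s-\mathsf b).
$$

**Theorem 3.** *In this setting, suppose that $\log d\ll\log N\ll d$, that $\Gamma/\sqrt{d\log N}\to\gamma<\infty$, and that $\log T/\log N\to\tau<1$. The minimax expected loss of adaptive plans with $T$ reports is $(\delta^*+o(1))\sqrt{d\log N}$, where*
$$
\delta^*=\inf_{\alpha\in I}\ \frac{\gamma+(1-\sqrt\tau)\sqrt{V(\alpha)/2}}{\alpha}. \tag{4}
$$
*When $\tau=0$, a single randomized report attains this loss.*

The user offsets the known bias by aiming at the report $\alpha s-b$, as in [1]. She rounds this vector to the scale at random and scrolls. The lower bound shows that no other use of filters, sparse reports, or past recommendations improves the leading term.

**Corollary 4.** *Take the model of [1] with constant revenue, fixed $m_0$, $S_i=1$, and $s_i=i/d$. Let $A$ have $2K+1$ equally spaced levels, with $K$ fixed; $K=1$ is the ternary interface. Measure loss in match or in MNL utility.*

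*(a) Under the conditions on $N$ and $T$ in Theorem 3, the minimax expected loss is*
$$
\frac{1+o(1)}{K}\sqrt{\frac d{12}}\,\Bigl(\sqrt{\log N}-\sqrt{\log T}\Bigr).
$$

*(b) For any $T=2^{o(d)}$ and $\Delta_d=o(d)$, and all large $d$, there is a catalog distribution on which every adaptive plan with $T$ reports has expected loss at least $\Delta_d$.*

On these instances, one truthful expressive report has zero loss. For $\log N\gg\log d$, part (a) extends the separation in Theorem 1 of [1] from one report to $N^{1-\Omega(1)}$ adaptive reports, in the worst case over catalogs. Part (b) removes the non-adaptivity restriction from the unrestricted ternary bound in their Theorem 5.

### 3.3 Richer filters protect against any ranking

A platform could defeat every soft strategy by ignoring soft messages. Filters still bind it. Let $\mathcal F_k$ consist of all conjunctions of clauses with at most $k$ literals, such as "has feature 1 or lacks feature 2." Thus $\mathcal F_1$ is the conjunctive family.

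For $s\ne0$, define the *mismatch* from the user's ideal product by
$$
\mathrm{mis}(x)=\max_{y\in\{0,1\}^d}\langle s,y\rangle-\langle s,x\rangle.
$$
An item is *$c$-approximate* if its mismatch is at most $c>1$ times the least in the catalog. This is $\Delta$-optimality for $v=-\log\mathrm{mis}$ and $\Delta=\log c$.

**Theorem 5.** *Let the filters be $\mathcal F_k$, and let the goal be a $c$-approximate item.*

*(a) For every $s\ne0$ and all score bounds, $H\le2N^{1/c^k}$. Hence $O(N^{1/c^k}d^2\log d)$ reports succeed with probability $2/3$ against any ranking.*

*(b) Fix $c$ and $k$, and let $d\ge\log^5N$ with $N$ large. There is an MNL platform with public linear revenue, $\bar\delta=0$, and $m_0=-d-\log(d+1)$, and there is a user, for which $H=\Omega(N^{1/c^k})$ even with expressive soft reports. Every adaptive plan with constant success probability then needs $N^{1/c^k}/d^{O(k)}$ reports.*

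For $d=\lceil\log^5N\rceil$, the two bounds agree up to powers of $\log N$.

## 4 What should an interface let the user say?

**Finer ratings or more interactions.** On the benchmark of Corollary 4, halving the loss of a single ternary report takes $N^{1/4+o(1)}$ interactions. One randomized report on a five-point scale achieves the same reduction. Formula (4) also separates two sources of harm. Effort shrinks the rounding term by the factor $1-\sqrt\tau$. It does not shrink the hidden-bonus term for any $\tau<1$.

**Soft and hard expressiveness.** The benefit of a finer scale depends on how the platform scores reports. The benefit of a richer filter depends only on the platform honoring it. For $c=2$, conjunctive filters need about $\sqrt N$ reports, and two-way alternatives need about $N^{1/4}$, up to factors polynomial in $d$. Once $c^k\ge\log N$, polynomially many reports suffice against every ranking, although the filters may be long.

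**Disclosure.** In Theorem 1(b), the scoring rule and all but one item are public. So for polynomial $L$, disclosing this much lowers worst-case effort by at most a polynomial factor. The difficulty lies in making one unknown good item outrank known bad ones.

**Scope.** The characterization is worst-case, and a particular catalog prior can be easier. It does not resolve differences polynomial in $d$. It excludes the sparse interface of [1], whose filters cannot be refined freely. Theorem 1 covers the MNL platform with dispersed revenue, but the closed form (4) requires additive scores.

## Appendix contents

- Appendix A: Related work.
- Appendix B: Model details and notation.
- Appendix C: Proofs.

## A Related work

**Strategic reporting to recommenders.** The model, the effort measure, and the idea of subtracting revenue from the report come from [1]. Their lower bounds also hide a target among decoys. Theorem 1 shows that instances of this form are always hardest, up to the stated factors. Kumar et al. [11] study how much a platform should elicit. Dong et al. [7] study the joint choice of message precision and recommendation-set size. Aryal et al. [4] study equilibria and query reformulation when a data source is biased.

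**Hidden databases.** Sheng et al. [18] give optimal algorithms for crawling a database through a search form. Asudeh et al. [5] seek the top item under the user's own ranking and show that, in the worst case, this requires retrieving the whole database. Theorem 5 gives the sublinear effort that approximation permits for binary features. Our scrolling step is Lawler's partition [12].

**Techniques.** The ratio in (2) is the usual cost of a locality-sensitive filter in near-neighbor search [3, 6]. There, random spherical caps produce square-root tradeoffs resembling (4). Our contribution is that this cost is optimal among all adaptive plans, for each interface separately. The proof uses minimax duality and the sampling argument for $\varepsilon$-nets [8]. It is close in spirit to certificate characterizations of query learning [9].

The report in Theorem 3 uses randomized rounding [16]. For $k=1$, Theorem 5(a) is bit sampling [10], whose exponent is optimal among locality-sensitive hash families [14]. Amplifying a gap with random clauses goes back to Ajtai [2]. Lemma 7 adapts the satisfiability coding lemma [15] and its consequence for sensitivity [17] to biased measures.

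## B Model details and notation

**Conventions.** Logarithms are natural unless marked. We allow $v=+\infty$, with $\infty-\Delta=\infty$. Tests with the same pair $(\underline E,\overline E)$ are identified, so there are finitely many. A low enough cutoff gives $\underline E=\overline E=F$, so $1\le H_\theta\le1+N$. Substituting $W_E=P(E)/\mathrm{hit}(P)$ shows that $H_\theta$ is the value of
$$
\min_{W\ge0}\ \sum_EW_E+NW_0\quad\text{s.t.}\quad\sum_{E:\,x\in\underline E}W_E\ge1\ \ (x\in G_\theta),\qquad\sum_{E:\,y\in\overline E}W_E\le W_0\ \ (y\in B_\theta). \tag{5}
$$

**The model of [1].** Expressive reports have $\hat s_i\in[-S_i,S_i]$, and ternary reports have $\hat s_i\in\{-S_i,0,S_i\}$. The MNL utility of match $m$ is $\log(e^{m_0}+e^m)$. In (1), we take $0\le\bar\delta<p_0$ and $p\ge0$, and we let item-specific revenue errors range over the closed interval $[-\bar\delta,\bar\delta]$.

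**Description complexity.** There are at most $3^d+1$ conjunctive filters, and $\log|\mathcal F_k|=O((2d+1)^k)$. Each soft message yields at most $2^d+1$ sets $\{\overline\sigma\ge t\}$. Hence $L=O(d)$ for the ternary interface.

For continuous messages we use the following bound: $m\ge n\ge2$ real polynomials of degree at most $g$ in $n$ variables realize at most $(50gm/n)^n$ sign patterns [13, Theorem 6.2.1]. For each $x$, the condition $\overline\sigma(\hat s,x)\ge t$ is linear in $(\hat s,t)$ under (3). Under (1), it is a polynomial inequality of degree at most $d+1$ in $(e^{\hat s_1},\dots,e^{\hat s_d},e^t)$. In both cases $L=O(d^2+\log|\mathcal F|)$.

**Splitting subcubes.** If $y$ lies in a subcube $C$, classify the other points of $C$ by the first coordinate at which they differ from $y$. This partitions $C\setminus\{y\}$ into at most $d$ subcubes. Consequently, the complement of any $j$ points is a disjoint union of at most $1+jd$ subcubes.

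## C Proofs

We begin with the dual form of the effort index.

**Lemma 6.** *If $G_\theta$ and $B_\theta$ are nonempty, then*
$$
H_\theta=\max_{\pi,\nu}\ \min_E\ \frac{1+N\nu(\overline E)}{\pi(\underline E)},
$$
*where $\pi$ and $\nu$ range over distributions on $G_\theta$ and $B_\theta$, and a zero denominator gives $+\infty$.*

*Proof.* For $h>0$, consider the finite zero-sum game in which the maximizer chooses a test $E$, the minimizer chooses $(x,y)\in G_\theta\times B_\theta$, and the payoff is
$$
h\,\mathbf 1[x\in\underline E]-1-N\,\mathbf 1[y\in\overline E].
$$
Its value is nonnegative exactly when $H_\theta\le h$. A mixed strategy of the minimizer matters only through its marginals $\pi,\nu$. By the minimax theorem, the value is therefore nonnegative exactly when every $(\pi,\nu)$ admits a test with $h\pi(\underline E)\ge1+N\nu(\overline E)$. The maximum is attained because the reciprocal of the inner minimum is continuous on a compact set. $\square$

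### C.1 Proof of Theorem 1

**Proof overview.** A test costs about one report, plus $d$ reports for each bad catalog item that it admits. This gives the upper bound. For the lower bound, we sample decoys from the dual solution. Every test that avoids the decoys then covers little of the target distribution, and a failed report has the same answer as it would have without the target.

*Proof of (a).* Fix a level $\theta$. While scrolling through $E$, the listed subcubes are disjoint, and an item that causes a split lies in no later subcube. The trial stops at the first item outside $B_\theta$. Scrolling therefore uses at most $1+d\,|\mathcal X\cap B_\theta\cap\overline E|$ reports, whatever the platform does.

Suppose $x\in\mathcal X\cap G_\theta\cap\underline E$. When a subcube $C$ containing $x$ is submitted, the filter is feasible. The returned item $y$ scores at least as much as $x$, so $y\in\overline E\cap C$. Either $y\notin B_\theta$, or $y\ne x$ and one of the new subcubes contains $x$. Thus complete scrolling through $E$ finds an item outside $B_\theta$.

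Now suppose that $\mathcal X$ contains a good item $x$. The tests of one trial all miss $x$ with probability at most $e^{-2}$. The sum of their cost bounds has expectation at most
$$
\Bigl\lceil\frac2{\mathrm{hit}(P)}\Bigr\rceil\bigl(1+dN\,\mathrm{leak}(P)\bigr)\le3dH.
$$
By Markov's inequality, the budget $12dH$ is insufficient with probability at most $1/4$. Each trial therefore fails with probability less than $1/2$, conditionally on the past. All trials at this level fail with probability at most $\eta/d$.

Since $v$ has at most $2^d$ values, the binary search visits at most $d$ levels. At all times the user has seen an item of value at least $\theta_{\mathrm{lo}}-\Delta$. With probability at least $1-\eta$, it also holds throughout that $\mathrm{hi}=K+1$ or $\max_{\mathcal X}v<\theta_{\mathrm{hi}}$. At termination this gives $\max_{\mathcal X}v\le\theta_{\mathrm{lo}}$, so the returned item is $\Delta$-optimal. The report count follows from the budgets.

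*Proof of (b).* The claim is trivial if $H=1$. Otherwise choose $\theta$ with $H_\theta=H$. Then $B_\theta$ is nonempty, and Lemma 6 gives $\pi,\nu$ such that
$$
\pi(\underline E)\le\frac{1+N\nu(\overline E)}H\quad\text{for every test }E. \tag{6}
$$
Let the platform use $\overline\sigma$ on $B_\theta$ and $\underline\sigma$ elsewhere.

*Decoys.* Draw $N-1$ independent points from $\nu$. They miss any given set of $\nu$-measure greater than $L/(N-1)$ with probability less than $e^{-L}$. There are at most $e^L$ sets $\overline E$, so some realization $D$ meets every such set of that measure. Put $\beta=3L/H$. By (6),
$$
\overline E\cap D=\emptyset\quad\Longrightarrow\quad\pi(\underline E)\le\frac{1+2L}H\le\beta. \tag{7}
$$
If instead $|\overline E\cap D|=j$, split the complement of these $j$ points into at most $1+jd$ subcubes. Restricting the filter to each subcube gives a test to which (7) applies. Since $\pi(D)=0$,
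$$
\pi(\underline E)\le(1+jd)\beta. \tag{8}
$$

*One report.* In the catalog $D\cup\{x^*\}$, only $x^*$ is $\Delta$-optimal. Fix a report $(F,\hat s)$ independently of $x^*$.

Suppose $F\cap D\ne\emptyset$. Let $t$ be the top score in $F\cap D$, attained by $j$ decoys. By (7) with a cutoff just above $t$, the target lies in $F$ and scores above $t$ with probability at most $\beta$. By (8), it lies in $F$ and scores exactly $t$ with probability at most $(1+jd)\beta$. In that event it wins the tie with probability $1/(j+1)$. Hence it is returned with probability at most $(d+1)\beta$.

Suppose $F\cap D=\emptyset$. Then (7) with a low cutoff gives $\pi(F)\le\beta$. If $x^*\notin F$, the filter is dropped and the previous case applies to the whole cube. In all cases, the report returns $x^*$ with probability at most $(d+2)\beta$.

*Adaptivity.* Break ties in each round by a fresh uniformly random order of the cube. Run the plan on $D\cup\{x^*\}$ and on $D$ alone, with the same coins and orders. The two runs coincide until $x^*$ is first returned. Each report in the run on $D$ is independent of $x^*$ and of the current round's order. A union bound over its $T$ reports gives success probability at most $T(d+2)\beta$. $\square$

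### C.2 Proof of Proposition 2

**Proof overview.** Averaging over interchangeable features reduces (5) to polynomial size.

*Proof.* Call two features of the same type if their triples agree. Permutations within types preserve the value function, the interface, and the score bounds. Averaging a solution of (5) over these permutations preserves feasibility and cost. We may therefore make $W$ constant on each orbit of tests.

An orbit of products is specified by its number of ones in each type. An orbit of reports is specified by how many features of each type receive each combination of rating and filter status. These combinations divide the features into a bounded number of classes. Under a fixed report, a product's feasibility and score bounds depend only on its number of ones in each class. So there are polynomially many product orbits, report orbits, relevant cutoffs, and values of $v$.

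Use the total weight of each test orbit as a variable. Its coefficient in the constraint for $x$ is the fraction of the orbit of $x$ lying in $\underline E$, or in $\overline E$, for a representative test $E$. This fraction is computed by summing products of binomial coefficients over the class counts. The reduced program thus has polynomial size and rational coefficients of polynomial length. To sample a test, choose an orbit and apply a random permutation within types. Scrolling takes polynomial time per report. $\square$

### C.3 Proof of Theorem 3

**Proof overview.** Under random rounding, every product receives noise of the same variance, and the upper bound follows from moderate deviations. For the lower bound we exhibit a dual solution. Some decoys punish any report whose error is correlated with a polynomial in $(s_i,b_i)$. A useful report must therefore be unbiased, which forces error variance at least $V(\alpha)$. The remaining decoys exploit that variance.

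*Proof.* Write $n=\log N$ and $\lambda=\sqrt{dn}$. Center products as $z=x-\frac12\mathbf 1\in\{\pm\frac12\}^d$, absorbing constants into levels and cutoffs. Note that $d=N^{o(1)}$, that $\|s\|^2=\Theta(d)$, and that $\max(\sqrt d,n)\ll\lambda\ll d$.

**Upper bound.** Fix $\alpha\in I$ and write $V=V(\alpha)$. Independently round each $\alpha s_i-b_i$ to its neighbors in $A$, preserving its mean. Call the result $\hat s$, and put $\xi=b+\hat s-\alpha s$. The lower score of $z$ is $\alpha\langle s,z\rangle+\langle\xi,z\rangle$.

If $V=0$, continuity of $\phi_A$ and the support assumption give $\xi=0$. One report then loses at most $\Gamma/\alpha$, as required.

Assume $V>0$. We use Kolmogorov's exponential bounds [19, Theorem 5.2.2]. They state that if $Y$ is a sum of independent, centered, uniformly bounded variables with variance $\varsigma^2$, and $1\ll r\ll\varsigma$, then $\Pr(Y\ge r\varsigma)=e^{-(1+o(1))r^2/2}$. For every $z$, the variance of $\langle\xi,z\rangle$ is the same number $(V+o(1))d/4$. So for fixed $a>0$, uniformly in $z$,
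$$
\Pr\bigl(\langle\xi,z\rangle\ge a\lambda\bigr)=N^{-2a^2/V+o(1)}. \tag{9}
$$

Suppose $\tau=0$, and submit $\hat s$ once without a filter. If $z^*$ is the best catalog item, then
$$
\alpha\cdot\mathrm{loss}\le\Gamma+\max_{z\in\mathcal X}\langle\xi,z\rangle-\langle\xi,z^*\rangle.
$$
The last term has mean zero. The maximum is always at most $d$. By (9), it exceeds $a\lambda$ with probability $N^{-\Omega(1)}$ for each fixed $a>\sqrt{V/2}$. The expected loss is therefore at most $(\gamma+\sqrt{V/2}+o(1))\lambda/\alpha$.

Suppose $\tau>0$, and fix $0<\tau'<\tau$. Set
$$
a=\sqrt{\tau'V/2},\qquad\Delta=\frac{\gamma+(1-\sqrt{\tau'})\sqrt{V/2}}\alpha\,\lambda.
$$
At level $\theta$, use the random report with no filter and cutoff $\alpha\theta+a\lambda$. A good product lies in $\underline E$ whenever $\langle\xi,z\rangle\ge a\lambda$. A bad product lies in $\overline E$ only if
$$
\langle\xi,z\rangle\ge a\lambda+\alpha\Delta-\Gamma=(\sqrt{V/2}+o(1))\lambda.
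$$
By (9), the hit probability is at least $N^{-\tau'-o(1)}$ and the leak is at most $N^{-1+o(1)}$. Hence $H\le N^{\tau'+o(1)}$. Algorithm 1 with $\eta=1/d$ fits within $T$ reports. Since loss never exceeds $d$, its expected loss is at most $\Delta+1$. Letting $\tau'\uparrow\tau$ and optimizing over $\alpha$ proves the upper bound.

**Lower bound.** Assume $\delta^*>0$. Fix $0<\delta<\delta^*$ and put $\Delta=\delta\lambda$. We show that
$$
\liminf\ \frac{\log H}{\log N}>\tau. \tag{10}
$$
Since $L=O(d^2)$, Theorem 1(b) then makes the success probability $o(1)$. The expected loss is thus at least $(1-o(1))\delta\lambda$, which suffices.

*Step 1: the dual solution.* Choose $\omega$ with $\max(\sqrt d,n)\ll\omega\ll\lambda$. Take the level at which
$$
G=\{\langle s,z\rangle\ge-\omega\},\qquad B=\{\langle s,z\rangle<-\omega-\Delta\}.
$$
Let $\mu_m$ be the product distribution on $\{\pm\frac12\}^d$ with mean vector $m$, and let $\mu=\mu_0$ be uniform. Let $\pi$ be $\mu$ conditioned on $|\langle s,z\rangle|\le\omega$. By Chebyshev's inequality, $\pi\le2\mu$ for large $d$.

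For $0\le j,l\le d$, let $g_{jl}$ be the projection of $(s_i^jb_i^l)_{i\le d}$ onto $s^\perp$. Its entries are uniformly bounded. Put $\epsilon=(n/d)^{1/4}$, so that $\lambda/d\ll\epsilon\ll1$, and define
$$
m^0=-\frac{(\Delta+2\omega)s}{\|s\|^2},\qquad\mathcal M=\{m^0\}\cup\{m^0\pm\epsilon g_{jl}:0\le j,l\le d\}.
$$
Let $\nu$ be the average of $\mu_m(\cdot\mid B)$ over $m\in\mathcal M\cup\{2m^0\}$. These $O(d^2)$ vectors have entries $o(1)$. For each of them and every set $Y$,
$$
\nu(Y)\ge N^{-o(1)}\mu_m(Y\cap B). \tag{11}
$$

Suppose (10) fails. By Lemma 6, along a subsequence there are tests $E$ with
$$
\pi(\underline E)\ge N^{-\tau-o(1)},\qquad\nu(\overline E)\le N^{\tau-1+o(1)}\,\pi(\underline E). \tag{12}
$$
We pass to further subsequences freely. Let the filter of $E$ fix $h$ coordinates, let its cutoff be $t$, and write
$$
w=b+\hat s=\alpha_ds+u,\qquad u\perp s.
$$
Both $\alpha_d$ and the entries of $u$ are bounded.

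*Step 2: the chance of admitting the target.* We have $\pi(\underline E)\le2^{1-h}$, so (12) gives $h=O(n)=o(\omega)$. On the support of $\pi$, membership in $\underline E$ implies $\langle u,z\rangle\ge t-O(\omega)$. Hoeffding's inequality on the unfiltered coordinates gives
$$
\pi(\underline E)\le2^{1-h}\exp\Bigl(-\frac{2(t-O(\omega))_+^2}{\|u\|^2}\Bigr). \tag{13}
$$
If $u=0$, we obtain $t\le O(\omega)$ directly. In either case, (12) implies $t_+=O(\lambda)$. We may thus assume
$$
\alpha_d\to\alpha,\qquad\|u\|^2/d\to U,\qquad t_+/\lambda\to a.
$$
By (12) and (13),
$$
a^2\le\tau U/2. \tag{14}
$$

*Step 3: the chance of admitting a decoy.* Let $m\in\mathcal M$. Let $e\perp s$ satisfy $\|e\|_\infty=o(1)$ and $\|e\|^2=O(n)$. We claim that
$$
\langle w,m+e\rangle\ge t-\Gamma+\omega\quad\Longrightarrow\quad\nu(\overline E)\ge2^{-h}\exp(-2\|e\|^2)\,N^{-o(1)}. \tag{15}
$$
Let $Q$ be the product distribution that obeys the filter and has mean $m+e$ on all other coordinates. Under $Q$, the variables $\langle s,z\rangle$ and $\langle w,z\rangle$ have variance $O(d)=o(\omega^2)$. Their means are within $O(h)=o(\omega)$ of $-\Delta-2\omega$ and $\langle w,m+e\rangle$, respectively. Hence $Q(\overline E\cap B)\to1$.

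Summing relative entropy over coordinates gives
$$
\mathrm{KL}(Q\,\|\,\mu_m)\le(1+o(1))\bigl(h\log2+2\|e\|^2\bigr).
$$
The data-processing inequality gives $\mathrm{KL}(Q\|\mu_m)\ge Q(Y)\log(1/\mu_m(Y))-\log2$ for any $Y$. Taking $Y=\overline E\cap B$ and using (11) proves (15).

In particular, the hypothesis of (15) cannot hold with $e=0$ along any subsequence. It would give $\nu(\overline E)\ge N^{-o(1)}\pi(\underline E)$, contradicting (12) and $\tau<1$.

*Step 4: the report is unbiased.* For fixed $j,l$, we have $\langle w,g_{jl}\rangle=\sum_iu_is_i^jb_i^l$. Suppose this has absolute value $\Omega(d)$ along a subsequence. For one choice of sign,
$$
\langle w,m^0\pm\epsilon g_{jl}\rangle\ge\Omega(\epsilon d)-O(\lambda)\gg\lambda.
$$
The hypothesis of (15) then holds with $e=0$, which is impossible. So each of these sums is $o(d)$.

Pass to a subsequence on which the empirical law of $(s_i,b_i,\hat s_i)$ converges to that of some $(\mathsf s,\mathsf b,\hat{\mathsf s})$, with $\hat{\mathsf s}\in A$. The variable $\hat{\mathsf s}+\mathsf b-\alpha\mathsf s$ has second moment $U$. It is orthogonal to every polynomial in $(\mathsf s,\mathsf b)$. By the Weierstrass theorem,
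$$
\mathbb E[\hat{\mathsf s}\mid\mathsf s,\mathsf b]=\alpha\mathsf s-\mathsf b.
$$
An $A$-valued variable $Y$ with mean $r$ satisfies $(Y-r^-)(Y-r^+)\ge0$, and so has variance at least $\phi_A(r)$. Therefore
$$
\alpha>0\quad\Longrightarrow\quad\alpha\in I\ \text{ and }\ U\ge V(\alpha). \tag{16}
$$

*Step 5: the case $U>0$.* Put $\kappa=\alpha\delta-\gamma$. For fixed $\beta>(a+\kappa)_+$, let $e=\beta\lambda u/\|u\|^2$. Then
$$
\langle w,m^0+e\rangle=(\beta-\alpha\delta+o(1))\lambda\ge t-\Gamma+\omega
$$
for large $d$. So (15) gives $\nu(\overline E)\ge2^{-h}N^{-2\beta^2/U-o(1)}$. By (13), $\pi(\underline E)\le2^{-h}N^{-2a^2/U+o(1)}$. Substitute both into (12) and let $\beta\downarrow(a+\kappa)_+$. This yields
$$
(a+\kappa)_+^2\ge a^2+(1-\tau)U/2.
$$
The function $\sqrt{a^2+(1-\tau)U/2}-a$ decreases in $a$. By (14), therefore,
$$
\alpha\delta-\gamma=\kappa\ge(1-\sqrt\tau)\sqrt{U/2}>0.
$$
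Hence $\alpha>0$, and (16) gives $\delta\ge\delta^*$, a contradiction.

*Step 6: the case $U=0$.* Here $a=0$ by (14). If $\alpha\delta<\gamma$, the hypothesis of (15) holds with $m=m^0$ and $e=0$, which is impossible. So $\alpha\delta\ge\gamma$. If $\alpha>0$, then (16) gives $V(\alpha)=0$ and $\delta\ge\gamma/\alpha\ge\delta^*$, again a contradiction.

It remains to treat $\alpha=\gamma=0$. Since $\delta^*>0$, the scale $A$ is not the whole interval, and so is finite. Now $\|w\|^2=o(d)$, and the entries of $w$ belong to a fixed finite set. Hence $w$ has $o(d)$ nonzero entries. Let $J$ consist of these coordinates and the filtered ones. Then $|J|=o(d)$, and $\underline E$ depends only on $z_J$.

Let $C$ be the event $|\langle s_J,z_J\rangle|\le\sqrt{|J|n}$, and note that $\sqrt{|J|n}=o(\lambda)$. Hoeffding's inequality gives $\mu(C^c)\le2N^{-2}$. By (12), $\mu(\underline E\cap C)\ge\pi(\underline E)/4$ for large $d$.

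Take $m=2m^0$, which is $O(\lambda/d)$ times $s$. On $C$, the likelihood ratio of $\mu_m$ to $\mu$ on the coordinates $J$ is
$$
\prod_{i\in J}(1+4m_iz_i)\ge\exp\bigl(4\langle m_J,z_J\rangle-4\|m_J\|^2\bigr)=e^{-o(n)}.
$$
Under $\mu_m$, the independent sum $\sum_{i\notin J}s_iz_i$ has mean $-(2+o(1))\Delta$ and variance $O(d)$. Given any $z_J$ in $C$, the product therefore lies in $B$ with probability $1-o(1)$. By (11),
$$
\nu(\overline E)\ge\nu(\underline E)\ge N^{-o(1)}\pi(\underline E),
$$
contradicting (12). This proves (10). $\square$

### C.4 Proof of Corollary 4

**Proof overview.** We evaluate (4) for uniform preferences, and then choose the catalog size to exceed any given subexponential budget.

*Proof.* Here $\mathsf s$ is uniform on $[0,1]$, $\mathsf b=0$, $\gamma=0$, and $I=(0,1]$. Let $\psi(r)=\{r\}(1-\{r\})$, where $\{r\}$ is the fractional part. With $y=\alpha K$,
$$
\frac{V(\alpha)}{\alpha^2}=y^{-3}\int_0^y\psi.
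$$
This is nonincreasing because $y\psi(y)\le3\int_0^y\psi$. For $y\le1$, that inequality is a direct computation. For $y\ge1$, it follows from $\psi\le1/4$ and $\int_0^y\psi\ge\lfloor y\rfloor/6\ge y/12$. The minimum is therefore $1/(6K^2)$, attained at $\alpha=1$. This proves (a) for match.

MNL utility is 1-Lipschitz in match, so the upper bound carries over. For the lower bound, apply the construction in Theorem 1(b) directly to the pair $\pi,\nu$ of Step 1. It needs only (6), and Steps 2–6 establish (6) with $H$ replaced by $N^{\tau+\Omega(1)}$. The target then has match $d/4+o(d)$. For fixed $m_0$, falling short of this by at least $\Delta=o(d)$ costs at least $(1-o(1))\Delta$ in utility.

For (b), choose $N$ with $\max\{\log d,\log T,\Delta_d^2/d\}\ll\log N\ll d$. Then $\tau=0$. The catalog distribution from the lower bound forces expected loss $\Omega(\sqrt{d\log N})$, which exceeds $\Delta_d$ for large $d$. $\square$

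### C.5 Proof of Theorem 5

**Proof overview.** A random clause with $k$ alternatives turns a mismatch ratio $c$ into a violation ratio $c^k$. The next lemma shows that, on sparse random products, no filter in $\mathcal F_k$ does better asymptotically. In this subsection, $\mu_q$ makes each coordinate equal to $1$ independently with probability $q$, and $|x|=\sum_ix_i$.

**Lemma 7.** *If $F\in\mathcal F_k$ and $0<q_1<q_2<1$, then*
$$
\mu_{q_2}(F)\ge\mu_{q_1}(F)^M,\qquad M=\Bigl(\frac{q_2(1-q_1)}{q_1(1-q_2)}\Bigr)^k.
$$

*Proof.* Assume $F$ is nonempty, and put $\Phi(q)=-\log\mu_q(F)$. For $x\in F$, call $i$ *critical* if $x_i=0$ and changing $x_i$ to $1$ leaves $F$. Let $Z(q)$ be the expected number of critical coordinates under $\mu_q(\cdot\mid F)$. Write $x^{i\to a}$ for $x$ with coordinate $i$ set to $a$. Then
$$
\frac{d}{dq}\mu_q(F)=\sum_i\bigl(\Pr[x^{i\to1}\in F]-\Pr[x^{i\to0}\in F]\bigr)\ge-\frac{\mu_q(F)Z(q)}{1-q}.
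$$
Hence $\Phi'(q)\le Z(q)/(1-q)$.

We also have $\Phi(q)=\mathrm{KL}(\mu_q(\cdot\mid F)\,\|\,\mu_q)$. Expand this by the chain rule, revealing coordinates in a fixed order. Every term is nonnegative. A coordinate that the earlier ones force to be $0$ contributes $\log\frac1{1-q}\ge q$.

If $i$ is critical for $x$, choose a clause violated by $x^{i\to1}$. Whenever $i$ is the last of that clause's variables to be revealed, it is forced to be $0$. In a uniformly random order, this happens with probability at least $1/k$. Averaging over orders gives $\Phi(q)\ge qZ(q)/k$. Thus
$$
\Phi'(q)\le\frac{k\,\Phi(q)}{q(1-q)},
$$
and Grönwall's inequality gives $\Phi(q_2)\le M\Phi(q_1)$. $\square$

*Proof of Theorem 5(a).* Use any soft message and a cutoff low enough that $\underline E=\overline E=F$. A level has the form $G=\{\mathrm{mis}\le r\}$, $B=\{\mathrm{mis}>cr\}$. If $r=0$, require every feature with $s_i\ne0$ to take its preferred value. This test has hit $1$ and leak $0$.

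If $r>0$, draw a Poisson number of independent clauses, with mean $(\|s\|_1/(cr))^k\log N$. Each clause samples $k$ features independently with probabilities $|s_i|/\|s\|_1$ and requires at least one to take its preferred value. Product $x$ violates one clause with probability $(\mathrm{mis}(x)/\|s\|_1)^k$. It passes the whole filter with probability
$$
N^{-(\mathrm{mis}(x)/(cr))^k}.
$$
The hit probability is at least $N^{-1/c^k}$, and the leak is at most $1/N$. So $H\le2N^{1/c^k}$, and Theorem 1(a) applies.

*Proof of Theorem 5(b).* Take $s=-\mathbf 1$, $S_i=1$, and revenue $1+|x|$. Then $\mathrm{mis}(x)=|x|$. Reported matches are at least $-d$, so our choice of $m_0$ keeps $\ell$ in $(-1/(d+1),0)$. If $|y|>|x|$, the log revenue of $y$ exceeds that of $x$ by at least $\log(1+1/d)\ge1/(d+1)$. Hence $y$ outscores $x$ under every soft report.

Let $n=\log N$ and $r=d/n$, and take $G=\{|x|\le r\}$ and $B=\{|x|>cr\}$. Set
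$$
q_1=\frac{n-1}{n^2},\qquad q_2=\frac{c(n+1)}{n^2},\qquad\pi=\mu_{q_1}(\cdot\mid G),\qquad\nu=\mu_{q_2}(\cdot\mid B).
$$
Since $d\ge n^5$, Hoeffding's inequality gives $\mu_{q_1}(G^c)\le N^{-2}$ and $\mu_{q_2}(B^c)\le N^{-2}$. In Lemma 7, $M=c^k(1+O(1/n))$ and $M\ge1$.

Take any test with $\pi(\underline E)>0$. Let $F$ be its filter and put $a=\mu_{q_1}(F)$. Some good product clears the cutoff, so every bad product in $F$ does too. Therefore
$$
\pi(\underline E)\le2a,\qquad\nu(\overline E)=\nu(F)\ge a^M-N^{-2}.
$$
It follows that
$$
\frac{1+N\nu(\overline E)}{\pi(\underline E)}\ge\frac14\Bigl(\frac1a+Na^{M-1}\Bigr)\ge\frac14N^{1/M}.
$$
For the last inequality, use the first summand when $a\le N^{-1/M}$ and the second otherwise. Since $N^{1/M}=\Omega(N^{1/c^k})$, Lemma 6 gives the bound on $H$. Finally, $L=d^{O(k)}$ by Appendix B, and Theorem 1(b) gives the bound on the number of reports. $\square$
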